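\documentclass[oneside,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Pol}{\mathbb{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\blkdiag}{blkdiag}

\begin{document}

\title[A Short Proof of Parameter Insensitivity]{A Short Proof of Parameter
Insensitivity for ADMM-Preconditioned GMRES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhang and White proved that GMRES, preconditioned by the alternating direction
method of multipliers (ADMM), solves a $\kappa$-conditioned saddle-point
problem to accuracy $\epsilon$ in $O(\kappa^{2/3}\log\epsilon^{-1})$ iterations
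for any value of the ADMM parameter, subject to a normality assumption. We give
a short proof, based on one quadratic inequality for the eigenvalues and one
explicit polynomial that serves all parameter values. The proof yields the
better bound $O(\sqrt{\kappa}\log\epsilon^{-1})$ that their experiments
suggested. A separate argument shows that the same polynomial also works without
the normality assumption.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the iterative solution of the linear system
\begin{equation}\label{eq:kkt}
\begin{bmatrix}D&0&A^{T}\\0&0&B^{T}\\A&B&0\end{bmatrix}
\begin{bmatrix}x\\z\\y\end{bmatrix}
=\begin{bmatrix}r_x\\r_z\\r_y\end{bmatrix}
\qquad\Leftrightarrow\qquad Mu=r,
\end{equation}
in which $D\in\R^{n_x\times n_x}$ is symmetric positive definite,
$A\in\R^{n_y\times n_x}$ has full row rank, and $B\in\R^{n_y\times n_z}$ has
full column rank. ADMM solves \eqref{eq:kkt} by updating $x$, $z$ and $y$ in
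turn, using a parameter $\beta>0$. Let $\kappa$ be the condition number of
$\tilde D=(AD^{-1}A^{T})^{-1}$. With a well-tuned $\beta$, ADMM reaches accuracy
$\epsilon$ in $O(\sqrt\kappa\log\epsilon^{-1})$ iterations~\cite{GB}. With a
poor one it can be arbitrarily slow.

Zhang and White~\cite{ZW} showed that this sensitivity largely disappears when
ADMM is used to precondition GMRES. They proved an iteration bound of order
$\sqrt\kappa$ when $\beta$ lies above or below all eigenvalues of $\tilde D$.
For the remaining $\beta$ they proved a bound of order $\kappa^{2/3}$, assuming
that a certain iteration matrix has well-conditioned eigenvectors. Their proof
encloses the eigenvalues in an interval, in two intervals, or in a disk and an
interval, depending on $\beta$. It solves an approximation problem for each
shape, and then estimates the worst resulting rate over $\beta$.

\subsection{Main results}

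We replace the three approximation problems by a single polynomial. The
iteration reduces to a matrix $K=JH$, where $J$ is a reflection and $H$ is
symmetric with extreme eigenvalues $a$ and $b$. Put
\begin{equation}\label{eq:q}
w(\zeta)=\frac{\zeta-ab/\zeta}{b-a},\qquad
q_n(\zeta)=\zeta^{n}\,T_n(w(\zeta)),
\end{equation}
where $T_n$ is the Chebyshev polynomial of the first kind. The inequality
$(H-aI)(H-bI)\preceq0$ implies that $|q_n|\le1$ at every eigenvalue of $K$. On
the other hand,
\[
w(1)=\frac{\kappa+1}{\kappa-1}\qquad\text{for every }\beta>0 ,
\]
so $q_n(1)$ grows at the conjugate gradient rate, whatever the parameter. These
two facts give our first result (Theorem~\ref{thm:main}), a bound of order
$\sqrt\kappa$ for all $\beta$. Both main theorems of~\cite{ZW} follow from it
(Corollary~\ref{cor:zw}). The proof is self-contained and ends in
Section~\ref{sec:proof}.

Our second result (Theorem~\ref{thm:free}) removes the assumption on the
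eigenvectors. It is a supplement, and the first result does not depend on it.

\subsection{Related ideas}

The reduction to $K$ is due to Zhang and White~\cite{ZW,ZW2}. We rederive it
using the standard variable that turns ADMM into Douglas--Rachford
splitting~\cite{EB}. The paper~\cite{ZW2} also gives an instance on which the
convergence factor is no better than $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per
iteration, so the order $\sqrt\kappa$ cannot be improved. We obtain this factor
per two iterations. Further numerical evidence of insensitivity appears
in~\cite{RLZ}.

Like~\cite{ZW}, we use two observations found in Benzi and Simoncini~\cite{BS}:
an eigenvector $v$ for a nonreal eigenvalue satisfies $v^*Jv=0$, and a definite
$H$ symmetrizes $K$. Erseghe~\cite{Er} also bounds the real and nonreal
eigenvalues of linearized ADMM iterations separately, and our eigenvalue
enclosure is of the same kind. The quadratic inequality behind it is familiar
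from bounds on the variance~\cite{BD}. The Joukowski map $w$ has the form of
Young's eigenvalue relation for successive overrelaxation~\cite{Yo}, and that
relation has been used to study how polynomial acceleration interacts with the
relaxation parameter~\cite{EV,HS}. To our knowledge, the polynomial
\eqref{eq:q} has not previously been applied to ADMM.

The positivity condition in Section~\ref{sec:free} is the one that Agler and
Young use to study operator pairs on the symmetrized bidisk~\cite{AY}. The step
from positivity to a norm bound is Carath\'eodory's coefficient argument. A
similar step bounds Faber polynomials of matrices in~\cite{Be,BC}.

\subsection{Definitions \& Notation}

Let $m$ and $\ell$ be the smallest and largest eigenvalues of $\tilde D$, so
that $\kappa=\ell/m$. Norms are Euclidean for vectors and spectral for matrices.
The set of real polynomials of degree at most $k$ is $\Pol_k$. We use two
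standard properties of $T_n$: it satisfies $|T_n|\le1$ on $[-1,1]$, and
$T_n(\frac12(s+s^{-1}))=\frac12(s^n+s^{-n})$.

\section{ADMM as a Preconditioner for the Saddle-point Problem}

One ADMM iteration is the map $u\mapsto u-P^{-1}(Mu-r)$, where
\begin{equation}\label{eq:P}
P=\begin{bmatrix}D&-\beta A^{T}B&A^{T}\\0&0&B^{T}\\A&B&-\beta^{-1}I\end{bmatrix}
=\begin{bmatrix}I&0&-\beta A^{T}\\0&I&-\beta B^{T}\\0&0&I\end{bmatrix}
\begin{bmatrix}D+\beta A^{T}A&0&0\\\beta B^{T}A&\beta B^{T}B&0\\
A&B&-\beta^{-1}I\end{bmatrix}.
\end{equation}
Its iteration matrix is $G=I-P^{-1}M$. By ADMM-GMRES we mean GMRES~\cite{SS}
applied to \eqref{eq:kkt} with $P$ as a left or right preconditioner. Its $k$-th
iterate $u^{(k)}$ is chosen among the vectors $u$ such that
\begin{equation}\label{eq:krylov}
P^{-1}(Mu-r)=f(G)\,P^{-1}(Mu^{(0)}-r)\quad
\text{for some }f\in\Pol_k\text{ with }f(1)=1 .
\end{equation}
The left version minimizes $\|P^{-1}(Mu-r)\|$, and the right version minimizes
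$\|Mu-r\|$. For either version, we measure convergence by
\[
\varrho_k=\|Mu^{(k)}-r\|\,/\,\|Mu^{(0)}-r\| .
\]

Our constants are those of~\cite{ZW}. Let $B=QR$ be the thin QR factorization,
and put
\[
S=\blkdiag(\beta I_{n_x},\beta R,I_{n_y}),\qquad
c_1=\|S\|\,\|S^{-1}\|\,\|G\|^2,\qquad \kappa_P=\|P\|\,\|P^{-1}\| .
\]
Block substitution in \eqref{eq:P}, together with
$\|(D+\beta A^TA)^{-1}\|\le\|D^{-1}\|$, shows that $c_1$ and $\kappa_P$ are
bounded by polynomials in $\beta+\beta^{-1}$. Next, define
\[
J=2QQ^{T}-I,\qquad H=(\beta I-\tilde D)(\beta I+\tilde D)^{-1},\qquad K=JH .
\]
The matrix $J$ is symmetric and orthogonal. The matrix $H$ is symmetric, and its
extreme eigenvalues are
\begin{equation}\label{eq:ab}
a=\frac{\beta-\ell}{\beta+\ell},\qquad b=\frac{\beta-m}{\beta+m},\qquad
-1<a\le b<1 .
\end{equation}
The matrix $K(\beta)$ of~\cite{ZW} is our $K$, written in an orthonormal basis
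that extends the columns of $Q$.

\begin{prop}\label{prop:red}
If $k\ge2$, $p\in\Pol_{k-2}$ and $p(1)=1$, then
$\varrho_k\le c_1\kappa_P\|p(K)\|$.
\end{prop}

\begin{proof}
For $u=[x;z;y]$, write $Lu=y+\beta Bz$ and $Gu=[x';z';y']$. The equation
$PGu=(P-M)u$ is equivalent to
\[
Dx'=-A^{T}(Lu+\beta Ax'),\qquad B^{T}y'=0,\qquad y'-\beta Bz'=y+\beta Ax' .
\]
Multiplying the first equation by $\tilde DAD^{-1}$ gives
$\beta Ax'=-\frac12(I+H)Lu$. Since $Jy'=-y'$ and $JB=B$, the third gives
\[
LGu=-J(y'-\beta Bz')=-Jy+\tfrac12(J+K)Lu .
\]
Now let $u$ lie in the range of $G$. Then $B^Ty=0$, so
$-Jy=y=\frac12(I-J)Lu$, and therefore $L(2G-I)u=KLu$. Also
$\|Lu\|^2=\|y\|^2+\|\beta Rz\|^2$, and $Gu$ does not depend on $x$. Hence
\[
\|Lu\|\le\|S\|\,\|u\|,\qquad
\|Gu\|\le\|G\|\,\|[z;y]\|\le\|G\|\,\|S^{-1}\|\,\|Lu\| .
\]
For any vector $v$, apply these facts to the vectors $p(2G-I)Gv$ and $Gv$ in the
range of $G$:
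\[
\|G^2p(2G-I)v\|\le\|G\|\,\|S^{-1}\|\,\|p(K)LGv\|\le c_1\|p(K)\|\,\|v\| .
\]
Finally, both versions of GMRES satisfy $\varrho_k\le\kappa_P\|f(G)\|$ for every
$f$ allowed in \eqref{eq:krylov}. Take $f(\zeta)=\zeta^2p(2\zeta-1)$.
\end{proof}

\section{Convergence Bounds for ADMM-GMRES}

When $K=X\Lambda X^{-1}$ with $\Lambda$ diagonal, we write
$\kappa_X=\|X\|\,\|X^{-1}\|$. The normality assumption of~\cite{ZW} says that
such an $X$ exists and that $\kappa_X$ is bounded by an absolute constant.

\begin{thm}[Arbitrary $\beta$]\label{thm:main}
Let $\beta>0$, and suppose that $K$ is diagonalizable. For $k\ge2$, put
$n=\lfloor k/2\rfloor-1$. Then, with the convention $0^0=1$,
\begin{equation}\label{eq:main}
\varrho_k\le c_1\,\kappa_P\,\kappa_X\,\frac{2\eta^{n}}{1+\eta^{2n}},
\qquad\text{where }\ \eta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\end{equation}
\end{thm}

Since $\eta\le e^{-2/\sqrt\kappa}$ and $2n\ge k-3$, we have
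$\varrho_k\le\epsilon$ for every $k\ge2$ that satisfies
\[
k\ge3+\sqrt\kappa\,\log(2c_1\kappa_P\kappa_X/\epsilon).
\]
In the notation of~\cite{ZW}, this is
$O(\sqrt\kappa\log\epsilon^{-1}+\sqrt\kappa\,|\log\beta|)$ iterations. The two
explicit estimates of that paper follow as well.

\begin{cor}[{\cite[Theorems 7 and 9]{ZW}}]\label{cor:zw}
Let $k\ge2$, and put $\mu=\max\{\beta/\ell,m/\beta\}$.
\begin{enumerate}
\item[(i)] If $\beta>\ell$ or $\beta<m$, then
\[
\varrho_k\le2\,c_1\,\kappa_P\left[1+\frac1{\mu-1}\right]
\left(\frac{\sqrt{2\kappa}-1}{\sqrt{2\kappa}+1}\right)^{0.317\,(k-2)},
\]
and for $k\ge8$ the exponent may be replaced by $0.317\,k$.
\item[(ii)] If $m\le\beta\le\ell$ and $K$ is diagonalizable, then
\[
\varrho_k\le2\,c_1\,\kappa_P\,\kappa_X
\left(\frac{\kappa^{2/3}}{\kappa^{2/3}+1}\right)^{0.209\,k}.
\]
\end{enumerate}
\end{cor}

\begin{rem}
In~\cite{ZW} both exponents are printed with $k$. The proofs there pass through
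\cite[Proposition~6]{ZW}, which requires $k\ge2$ and allows polynomials of
degree only $k-2$, so they yield $k-2$ in both exponents.
Corollary~\ref{cor:zw} contains those bounds for all $k\ge2$. It also recovers
the printed exponents, except in (i) for $k\le7$, where we claim only $k-2$.
\end{rem}

The factor $\kappa_X$ is in fact unnecessary.

\begin{thm}[No normality assumption]\label{thm:free}
For every $\beta>0$ and $k\ge2$, the bound \eqref{eq:main} holds with $\kappa_X$
replaced by $1$, whether or not $K$ is diagonalizable.
\end{thm}

Section~\ref{sec:eig} locates the eigenvalues of $K$, and
Section~\ref{sec:approx} bounds $q_n$ on them. Section~\ref{sec:proof} deduces
Theorem~\ref{thm:main} and its corollary. Theorem~\ref{thm:free} is proved in
Section~\ref{sec:free}.

\section{Eigenvalues of the Iteration Matrix}\label{sec:eig}

When $\kappa>1$ we have $a<b$, so the map $w$ in \eqref{eq:q} is defined.

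\begin{lem}\label{lem:eig}
Let $\kappa>1$, and let $\lambda$ be an eigenvalue of $K$. Then either
$|\lambda|^2\le-ab$, or $\lambda$ is real and nonzero with
$w(\lambda)\in[-1,1]$.
\end{lem}

\begin{proof}
Take a unit eigenvector $v$, so that $Hv=\lambda Jv$, and put
$t=v^*Jv\in[-1,1]$. Then $\|Hv\|=|\lambda|$, and $v^*Hv=\lambda t$ is real.
Evaluating $(H-aI)(H-bI)\preceq0$ at $v$ gives
\[
|\lambda|^2+ab\le(a+b)\,\lambda t .
\]
Suppose that the left side is positive. Then $\lambda t\neq0$, so $\lambda$ is
real and nonzero, and squaring gives $(\lambda^2+ab)^2\le(a+b)^2\lambda^2$.
Subtracting $4ab\lambda^2$ from both sides, we obtain
$(\lambda^2-ab)^2\le(b-a)^2\lambda^2$, that is, $|w(\lambda)|\le1$.
\end{proof}

For extreme values of $\beta$, the normality assumption can be checked directly,
as in~\cite{ZW}.

\begin{lem}\label{lem:def}
If $\beta>\ell$ or $\beta<m$, then $K$ is diagonalizable with
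$\kappa_X\le1+(\mu-1)^{-1}$.
\end{lem}

\begin{proof}
By \eqref{eq:ab}, $H$ is definite, $\|H\|<1$ and $\|H^{-1}\|=1+2(\mu-1)^{-1}$.
Changing the signs of both $J$ and $H$ if necessary, assume that $H\succ0$. Then
$H^{1/2}KH^{-1/2}=H^{1/2}JH^{1/2}$ is symmetric, so it is diagonalized by an
orthogonal matrix $V$. The choice $X=H^{-1/2}V$ gives
$\kappa_X\le\|H^{-1}\|^{1/2}\le1+(\mu-1)^{-1}$.
\end{proof}

\section{Solving the Approximation Problem}\label{sec:approx}

Since $T_n$ has degree $n$ and $\zeta w(\zeta)$ is a quadratic polynomial, the
function $q_n$ in \eqref{eq:q} belongs to $\Pol_{2n}$.

\begin{lem}\label{lem:poly}
Let $\kappa>1$. Then $|q_n(\lambda)|\le1$ at every eigenvalue $\lambda$ of $K$,
and $q_n(1)=\frac12(\eta^n+\eta^{-n})$.
\end{lem}

\begin{proof}
We have $|q_n(\zeta)|\le1$ whenever $|\zeta|\le1$ and $w(\zeta)\in[-1,1]$. Since
$\|K\|<1$, this covers the second alternative of Lemma~\ref{lem:eig}. It also
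covers the circle $|\zeta|^2=-ab$ when $ab<0$, because on that circle
\[
w(\zeta)=\frac{\zeta+\bar\zeta}{b-a},\qquad
|\zeta+\bar\zeta|\le2\sqrt{|ab|}\le|a|+|b|=b-a .
\]
The maximum modulus principle extends the bound to the disk $|\zeta|^2\le-ab$,
which is the first alternative. (If $ab=0$, the disk is the point $0$, and
$q_n(\zeta)=\zeta^nT_n(\zeta/(b-a))$ gives $|q_n(0)|\le1$.) Finally, by
\eqref{eq:ab},
\[
w(1)=\frac{1-ab}{b-a}=\frac{2\beta(\ell+m)}{2\beta(\ell-m)}
=\frac{\kappa+1}{\kappa-1}=\frac{\eta+\eta^{-1}}2 . \qedhere
\]
\end{proof}

\section{Proof of the Main Results}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\kappa>1$, Lemma~\ref{lem:poly} gives
$\|q_n(K)\|=\|Xq_n(\Lambda)X^{-1}\|\le\kappa_X$. Apply
Proposition~\ref{prop:red} to $p=q_n/q_n(1)$, which has degree $2n\le k-2$. If
$\kappa=1$, then $K^2=a^2I$. The choice $p(\zeta)=[(\zeta^2-a^2)/(1-a^2)]^n$
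then gives \eqref{eq:main}, even without the factor $\kappa_X\ge1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zw}]
Let $\theta_1$ and $\theta_2$ be the bases of the powers in (i) and (ii). Both
are less than $1$, and $\kappa\ge1$ implies
\[
\theta_1>\tfrac16,\qquad \theta_2\ge\tfrac12,\qquad \eta\le\theta_1,\qquad
\eta=\frac{\kappa-1}{(\sqrt\kappa+1)^2}
\le\Big(\frac{\sqrt\kappa}{\sqrt\kappa+1}\Big)^2\le\theta_2^2 .
\]
In case (i), choose $X$ as in Lemma~\ref{lem:def}. For $k=2,3$, the fraction in
\eqref{eq:main} equals $1$, while $2\theta_1^{0.317(k-2)}$ and
$2\theta_2^{0.209k}$ exceed $1$. For $k\ge4$, the fraction is at most $2\eta^n$,
and we have $n\ge(k-2)/3$ and $2n\ge k/4$. For $k\ge8$ we also have $n\ge k/3$.
\end{proof}

\section{Removing the Normality Assumption}\label{sec:free}

The proof of Theorem~\ref{thm:main} used diagonalizability only to bound
$\|q_n(K)\|$. Theorem~\ref{thm:free} therefore follows from the next lemma.

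\begin{lem}
If $\kappa>1$, then $\|q_n(K)\|\le1$ for all $n\ge0$.
\end{lem}

\begin{proof}
We use only that $J$ is symmetric and orthogonal, and that
$aI\preceq H\preceq bI$. Let $c$ be an endpoint of $[a,b]$ of largest modulus,
so that $0<|c|<1$. Dividing $H$ and the interval $[a,b]$ by $c$ divides $q_n(K)$
by $|c|^n$. We may thus assume that $-1\le a<b=1$. By continuity we may also
assume that $aI\prec H\prec I$, and hence that $\|K\|<1$.

Put $N=K^2$ and $C=q_1(K)=(N-aI)/(1-a)$. The function
\[
F(t)=(I-2tC+t^2N)(I-t^2N)^{-1}
\]
is analytic near the closed unit disk. The generating function
$(1-t^2)/(1-2tw+t^2)=1+2\sum_{n\ge1}T_n(w)t^n$ shows that, for small $t$,
\begin{equation}\label{eq:gen}
F(t)^{-1}=I+2\sum_{n\ge1}q_n(K)\,t^n .
\end{equation}
We first show that the Hermitian part of $F(t)$ is positive semidefinite when
$|t|=1$.

Given $v_0\in\C^{n_y}$, let $v_1=Hv_0$ and $v_2=JHJv_1=Nv_0$, and put
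$e=v_0-v_1$ and $f=v_1-v_2$. Both $H$ and $JHJ$ are symmetric with spectrum in
$[a,1]$. Hence $v_0^*v_1$ and $v_1^*v_2$ are real, and
\[
\sigma=e^*(v_1-av_0)+f^*(v_2-av_1)\ge0 .
\]
Let $\Delta=v_0^*Cv_0-(Cv_0)^*v_2$. Expanding the inner products gives
\begin{gather*}
(1-a)\Delta=(1+a)\,v_0^*v_2-a\|v_0\|^2-\|v_2\|^2=\sigma-(1+a)\,e^*f,\\
(1-a)\big(\|v_0\|^2-\|v_2\|^2\big)=2\sigma+(1+a)\big(\|e\|^2+\|f\|^2\big).
\end{gather*}
Since $2|e^*f|\le\|e\|^2+\|f\|^2$, it follows that
$2|\Delta|\le\|v_0\|^2-\|v_2\|^2$. For $|t|=1$, every vector can be written as
$\xi=(I-t^2N)v_0$, and then
\[
\re\,\xi^*F(t)\xi=\re\,(v_0-t^2v_2)^*(v_0-2tCv_0+t^2v_2)
=\|v_0\|^2-\|v_2\|^2-2\re(t\Delta)\ge0 .
\]

For fixed $\xi\ne0$, the harmonic function $\re\,\xi^*F(t)\xi$ is thus
nonnegative on the unit circle, and it is positive at $t=0$. By the minimum
principle it is positive for $|t|<1$. Consequently $F(t)$ is invertible in the
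open disk, \eqref{eq:gen} holds there, and the Hermitian part $E(t)$ of
$F(t)^{-1}$ is positive definite. Taking Fourier coefficients in \eqref{eq:gen}
gives, for $0<\tau<1$ and $n\ge0$,
\[
\tau^nq_n(K)=\frac1{2\pi}\int_0^{2\pi}e^{-in\phi}E(\tau e^{i\phi})\,d\phi .
\]
For unit vectors $\xi$ and $\chi$ we have
$|\xi^*E\chi|\le\frac12(\xi^*E\xi+\chi^*E\chi)$. The right side has mean $1$
over the circle, by the case $n=0$. Hence $\tau^n\|q_n(K)\|\le1$, and we let
$\tau\to1$.
\end{proof}

\end{document}
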